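# An elementary proof of the Bernstein–von Mises theorem for regression with nonparametric heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the semiparametric Bernstein–von Mises theorem of Norets (2015) for a linear regression whose errors are modeled, possibly incorrectly, as normal with an unknown variance function. As in that theorem, the covariates and the parameter space are bounded, and the errors have four moments. The prior concentrates on slowly growing Hölder balls of smoothness above half the dimension, and it puts enough mass near the truth. The proof uses no results from empirical process theory. They are replaced by one variance calculation in finite dimensional spaces of piecewise polynomials. The assumptions are implied by the original ones, and both original centerings are covered: the generalized least squares estimator and the posterior mean.

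*Keywords:* Bayesian linear regression; Heteroskedasticity; Misspecification; Semiparametric Bernstein–von Mises theorem; Piecewise polynomial approximation

## 1. Introduction

In the regression $Y_i=X_i'\beta_0+\epsilon_i$ with $E(\epsilon_i|X_i)=0$, a convenient way to obtain a likelihood is to treat the errors as normal and to put a nonparametric prior on their conditional variance. Norets (2015, Theorem 1) showed that inference on $\beta_0$ from this likelihood remains valid when the errors are not normal. Under boundedness, moment, and prior concentration conditions, the posterior of the coefficients is asymptotically normal, with variance given by the efficiency bound of Chamberlain (1987).

The contribution of this paper is a simpler proof of that theorem at full strength. The original proof, which appears to be the only one available, has nine auxiliary lemmas. It also imports four results:

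- the entropy bound for Hölder balls (van der Vaart and Wellner, 1996);
- a symmetrization inequality with random covering numbers (Pollard, 1984);
- the bracketing maximal inequality (van der Vaart, 1998, Lemma 19.34);
- the inequality between the total variation and Kullback–Leibler (KL) distances (Kemperman, 1969).

The proof below has two short lemmas and needs none of these results. Its tools are Taylor's formula, the Cauchy–Schwarz and Markov inequalities, and dominated convergence.

Two observations account for the reduction. First, on a linear space of dimension $N$, the empirical process is a linear functional whose squared norm has expectation at most $N$. Summing this bound over nested spaces of piecewise polynomials gives one inequality that controls the log likelihood, the score, and the information matrix. Only variances enter, so no truncation is needed and the original tail condition is not used. Second, the posterior density of the coefficients given the variance function depends continuously on finitely many statistics. One application of dominated convergence therefore replaces the estimates of determinants, inverse matrices, and truncation probabilities. It also handles the posterior mean.

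Several ideas are borrowed. Conditioning on the variance function is the strategy of Norets (2015). Inequality (2) and Step 1 below condense his concentration argument, which is of the type introduced by Schwartz (1965). The closest precedent for Lemma 1 is Kloeckner (2020), who bounds the empirical process over a whole Hölder ball by dyadic and wavelet decompositions; see also Dereich et al. (2013) and Fournier and Guillin (2015). Mendelson (2002) obtains localized bounds for kernel classes from orthonormal expansions and the Cauchy–Schwarz inequality. Lemma 1 combines these two ideas with classical piecewise polynomial approximation (Birman and Solomjak, 1967). Lemma 2 is a local version of the composition estimates of Moser (1966) and Hörmander (1976). Treating the posterior mean through a weighted $L_1$ distance is standard in parametric models (Lehmann and Casella, 1998, Section 6.8). Everything needed from these sources is proved here.

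General semiparametric Bernstein–von Mises theorems for correctly specified models are given by Bickel and Kleijn (2012) and Castillo (2012). Chae et al. (2019) study regression with symmetric errors, and their general theorem takes the analogs of Steps 1 and 2 below as hypotheses. Jeong and Ghosal (2021) treat sparse regression with normal heteroskedastic errors and a spline prior. Rosa (2026) uses Stein's method to bound the bounded Lipschitz distance for priors with smooth densities on manifolds of growing dimension. These results do not directly give the theorem considered here.

Sections 2 and 3 set out the data generating process (DGP) and the model. Section 4 states the theorem and checks that it contains the original one. Section 5 offers closing remarks, and Section 6 contains the proofs.

## 2. Data generating process

The observations $(Y_i,X_i)$, $i=1,\dots,n$, are independent copies of $(Y,X)\sim F_0$, with $Y\in\mathbb R$ and $X\in\mathcal X\subset\mathbb R^d$. The set $\mathcal X$ is bounded and convex, and it has interior points. The matrix $E(XX')$ is invertible. The error $\epsilon=Y-X'\beta_0$ satisfies
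$$E(\epsilon|X)=0,\qquad E(\epsilon^2|X)=\sigma_0^2(X),\qquad 0<\underline\sigma<\sigma_0(x)<\overline\sigma<\infty\quad\text{for all }x\in\mathcal X.$$

Throughout, $|\cdot|$ is the Euclidean norm of a vector or matrix, and $X^{(j)}$ is the $j$th coordinate of $X$. For a function $f$ of $(Y,X)$, put
$$\|f\|=(Ef^2)^{1/2},\qquad \mathbb P_nf=\frac1n\sum_{i=1}^nf(Y_i,X_i),\qquad \mathbb G_nf=\sqrt n\,(\mathbb P_nf-Ef).$$
By independence, $E(\mathbb G_nf)^2\le\|f\|^2$. Inside these operators, $\sigma$ stands for $\sigma(X)$.

## 3. Model, prior, and pseudo true parameter values

The model takes the conditional density of $Y$ given $X$ to be $p_{\beta,\sigma}$, the density of $N(X'\beta,\sigma^2(X))$. The DGP need not have this form.

Under the prior $\Pi$, the parameters $\beta$ and $\sigma$ are independent. The density $\pi$ of $\beta$ is a normal density truncated to $[-B,B]^d$. The prior for $\sigma$, which may depend on $n$, is a distribution on a space $S$ of functions from $\mathcal X$ to $[\underline\sigma,\overline\sigma]$.

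For $\alpha>0$, let $\underline\alpha$ be the integer with $\underline\alpha<\alpha\le\underline\alpha+1$. The Hölder ball $S_{M,\alpha}$ consists of the functions $\sigma:\mathcal X\to[\underline\sigma,\overline\sigma]$ with
$$\max_{k_1+\dots+k_d\le\underline\alpha}\ \sup_x|\partial^k\sigma(x)|+\max_{k_1+\dots+k_d=\underline\alpha}\ \sup_{x\ne y}\frac{|\partial^k\sigma(x)-\partial^k\sigma(y)|}{|x-y|^{\alpha-\underline\alpha}}\le M.$$
The usual conventions apply. At boundary points, $\partial^k\sigma$ is the continuous extension from the interior. The map $(\sigma,x)\mapsto\sigma(x)$ is measurable, as are the sets whose prior probabilities appear in the assumptions.

Define
$$\lambda_{\beta,\sigma}=\log\frac{p_{\beta_0,\sigma_0}}{p_{\beta,\sigma}}=\log\sigma-\log\sigma_0+\frac{(\epsilon-X'(\beta-\beta_0))^2}{2\sigma^2}-\frac{\epsilon^2}{2\sigma_0^2},\qquad K(\beta,\sigma)=E\lambda_{\beta,\sigma}.\tag{1}$$
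The posterior $\Pi_n$ is given by $d\Pi_n\propto\exp(-n\mathbb P_n\lambda_{\beta,\sigma})\,d\Pi$.

The pair $(\beta_0,\sigma_0)$ is pseudo true, that is, it minimizes $K$. More precisely, with $u=\sigma_0^2/\sigma^2$,
$$K(\beta,\sigma)=\frac12E\left[u-1-\log u+\frac{(X'(\beta-\beta_0))^2}{\sigma^2}\right]\ge c_0\|\sigma^{-2}-\sigma_0^{-2}\|^2\tag{2}$$
for a constant $c_0>0$. The equality follows by conditioning on $X$. For the inequality, note that $u-1-\log u$ and its first derivative vanish at $u=1$. Its second derivative is at least $(\underline\sigma/\overline\sigma)^4$ on $(0,\overline\sigma^2/\underline\sigma^2]$, and $|u-1|\ge\underline\sigma^2|\sigma^{-2}-\sigma_0^{-2}|$.

## 4. Semiparametric Bernstein–von Mises theorem

Let $J=E[XX'\sigma_0^{-2}]$, and let $\phi$ be the density of $N(0,J^{-1})$. The generalized least squares estimator
$$\hat\beta=\big(\mathbb P_n[XX'\sigma_0^{-2}]\big)^{-1}\mathbb P_n[XY\sigma_0^{-2}]$$
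is well defined with probability tending to one. Let $q_n$ be the posterior density of $z=\sqrt n(\beta-\hat\beta)$.

**Theorem 1.** *In the setting of Sections 2 and 3, suppose that the following conditions hold.*

1. *$E\epsilon^4<\infty$.*
2. *For some $\alpha>d/2$ and $\gamma=d/(2\alpha)$, positive sequences $\delta_n$ and $M_n$ satisfy*
$$M_n^\gamma\delta_n^{1-\gamma}\to0,\qquad \frac{M_n^\gamma}{\sqrt n\,\delta_n^2}\to0.\tag{3}$$
3. *$e^{An}\,\Pi(\sigma\notin S_{M_n,\alpha})\to0$ for every $A>0$.*
4. *$\beta_0\in(-B,B)^d$.*
5. *$\Pi(K\le\delta_n^2)\ge e^{-n\delta_n^2}$ for all large $n$.*

*Then, in probability under the DGP,*
$$\int(1+|z|)\,|q_n(z)-\phi(z)|\,dz\to0.\tag{4}$$
*In particular, the total variation distance between the posterior of $\sqrt n(\beta-\hat\beta)$ and $N(0,J^{-1})$ tends to zero in probability. The same is true when $\hat\beta$ is replaced by the posterior mean $\tilde\beta=\int\beta\,d\Pi_n$.*

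Theorem 1 contains Theorem 1 of Norets (2015), because his five assumptions imply the five above.

- Assumptions 1 and 3 are identical to his. Assumption 3 makes $S_{M_n,\alpha}$ nonempty for large $n$, so eventually $M_n\ge\underline\sigma$.
- His Assumption 2 includes the first limit in (3), which then forces $\delta_n\to0$. It also includes $(M_n/\delta_n^2)^{2\gamma}/(n\delta_n^4)\to0$, which therefore implies the second limit.
- His Assumption 4 is $B>(\overline\sigma/\underline\sigma)^2|\mu|/e_{\min}$, where $\mu_j=E|X^{(j)}Y|$ and $e_{\min}$ is the smallest eigenvalue of $E(XX')$. Since $\beta_0=(E(XX'))^{-1}E(XY)$, it gives $|\beta_0|\le|\mu|/e_{\min}<B$.
- His Assumption 5 is that for each $C>0$ there is $r\in(0,1)$ with $\Pi(K\le C\delta_n^2)\ge e^{-nrC\delta_n^2}$ for large $n$. Take $C=1$.

The proof has three steps. Step 1 confines the posterior of $\sigma$ to a shrinking set $T_n$. Step 2 shows that the score and the information for $\beta$ are asymptotically constant over $T_n$. Step 3 passes to the limit in the posterior of $\beta$ given $\sigma$. The uniformity in $\sigma$ required in the first two steps comes from Lemma 1.

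## 5. Conclusion

Under the assumptions of Theorem 1, asymptotic normality of the posterior follows from variance calculations and Taylor's formula. The argument also shows the role of each rate condition. The inequality $\alpha>d/2$ makes a geometric series converge, the first limit in (3) controls the score, and the second controls the log likelihood. Normality of the prior for $\beta$ plays no part: $\pi$ can be any bounded density on $[-B,B]^d$ that is continuous and positive at $\beta_0$.

## 6. Proofs

The letter $C$ denotes finite constants that may change from line to line. A supremum is called $o_P$ or $O_P$ of a sequence if it is bounded by a random variable of that order. Lemmas 1 and 2 follow the proof of the theorem and do not depend on it.

**Proof of Theorem 1.** Let $S_n=S\cap S_{M_n,\alpha}$. Since eventually $M_n\ge\underline\sigma$, replacing $M_n$ by $\max(M_n,1)$ preserves (3) and the inclusion $S_n\subset S_{M_n,\alpha}$. So assume $M_n\ge1$. Then (3) gives $\delta_n\to0$, and $n^{-1/4}\le\delta_n\le1$ for large $n$.

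Let $W$ be a square integrable function of $(Y,X)$, and let $g(s)$ be $\log s$ or $s^{-2}$. Apply Lemma 1 with $M=M_n$ and $\eta=1$. The norms $\|f_\sigma\|$ in that lemma are uniformly bounded, and $\mathbb G_n[Wg(\sigma_0)]=O_P(1)$. Hence
$$\sup_{\sigma\in S_n\cup\{\sigma_0\}}\big|(\mathbb P_n-E)[Wg(\sigma)]\big|=O_P(M_n^\gamma/\sqrt n)=o_P(\delta_n^2).\tag{5}$$

*Step 1: concentration of $\sigma$.* Expand the square in (1). For $\beta\in[-B,B]^d$, this writes $\lambda_{\beta,\sigma}$ as a linear combination, with bounded coefficients, of functions $Wg(\sigma)$ and $Wg(\sigma_0)$. Here $W$ is one of $1$, $\epsilon^2$, $\epsilon X^{(j)}$, $X^{(j)}X^{(k)}$, and all of these are square integrable by Assumption 1. Moreover, for all $(\beta,\sigma)$,
$$\lambda_{\beta,\sigma}\ge-\log(\overline\sigma/\underline\sigma)-\epsilon^2/(2\sigma_0^2),$$
and $E[\epsilon^2/\sigma_0^2]=1$. Put $A=1+\log(\overline\sigma/\underline\sigma)$. By (5), with probability tending to one,
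$$|\mathbb P_n\lambda_{\beta,\sigma}-K(\beta,\sigma)|\le\delta_n^2\ \text{ on }[-B,B]^d\times S_n,\qquad \mathbb P_n\lambda_{\beta,\sigma}\ge-A\ \text{ everywhere}.\tag{6}$$

Define
$$T_n=\{\sigma\in S_n:\ c_0\|\sigma^{-2}-\sigma_0^{-2}\|^2\le5\delta_n^2\},\qquad s_n=\Pi(\sigma\notin S_n).$$
Suppose that (6) holds and that $(\beta,\sigma)\in[-B,B]^d\times S_n$. If $\sigma\notin T_n$, then $\mathbb P_n\lambda_{\beta,\sigma}\ge4\delta_n^2$ by (2). If $K(\beta,\sigma)\le\delta_n^2$, then $\mathbb P_n\lambda_{\beta,\sigma}\le2\delta_n^2$. Assumption 3 gives $s_n\le e^{-(A+4)n}$ for large $n$. Using Assumption 5 in the denominator, we obtain, on the event (6) and for large $n$,
$$\Pi_n(\sigma\notin T_n)\le\frac{e^{-4n\delta_n^2}+e^{An}s_n}{e^{-2n\delta_n^2}\,(e^{-n\delta_n^2}-s_n)}\le4e^{-n\delta_n^2}\le4e^{-\sqrt n}.\tag{7}$$

*Step 2: information and score.* Let
$$J_\sigma=\mathbb P_n[XX'\sigma^{-2}],\qquad \Delta_\sigma=\sqrt n\,\mathbb P_n[X\epsilon\sigma^{-2}]=\mathbb G_n[X\epsilon\sigma^{-2}],$$
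where the last equality uses $E(\epsilon|X)=0$. By (5), the boundedness of $X$, and the definition of $T_n$,
$$\sup_{\sigma\in T_n\cup\{\sigma_0\}}|J_\sigma-J|\le o_P(\delta_n^2)+C\delta_n=o_P(1).\tag{8}$$
Since $E(\epsilon^2|X)\le\overline\sigma^2$, we have $\|X^{(j)}\epsilon(\sigma^{-2}-\sigma_0^{-2})\|\le C\delta_n$ on $T_n$. Lemma 1 with $W=X^{(j)}\epsilon$, $g(s)=s^{-2}$, $M=M_n$, and $\eta=\delta_n$ then gives
$$\sup_{\sigma\in T_n}|\Delta_\sigma-\Delta_{\sigma_0}|=O_P\big(\delta_n(M_n/\delta_n)^\gamma\big)=o_P(1).$$
Also, $\xi_n=\sqrt n(\hat\beta-\beta_0)=J_{\sigma_0}^{-1}\Delta_{\sigma_0}=O_P(1)$. Therefore the vector $b_\sigma=\Delta_\sigma-J_\sigma\xi_n$ satisfies
$$\sup_{\sigma\in T_n}|b_\sigma|=\sup_{\sigma\in T_n}\big|(\Delta_\sigma-\Delta_{\sigma_0})-(J_\sigma-J_{\sigma_0})\xi_n\big|=o_P(1).\tag{9}$$

*Step 3: passage to the limit.* For $\tau=(a,t,b,H)\in\mathbb R^d\times\mathbb R\times\mathbb R^d\times\mathbb R^{d\times d}$, let
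$$\psi_\tau(z)=\pi(a+tz)\exp(b'z-z'Hz/2).$$
Substitute $Y_i-X_i'\beta=\epsilon_i-X_i'(\xi_n+z)/\sqrt n$ into the likelihood. This shows that the posterior density $q_n(\cdot|\sigma)$ of $z$ given $\sigma$ is proportional to $\psi_{\tau_n(\sigma)}$, where
$$\tau_n(\sigma)=(\hat\beta,\ n^{-1/2},\ b_\sigma,\ J_\sigma).$$

Let $\tau_0=(\beta_0,0,0,J)$. By Assumption 4, $\pi$ is continuous and positive at $\beta_0$. Thus, as $\tau\to\tau_0$, the function $\psi_\tau$ converges pointwise to $\psi_{\tau_0}$, which is a positive multiple of $\phi$. For $\tau$ near $\tau_0$, it is bounded by $C\exp(|z|-z'Jz/4)$. Dominated convergence gives first $\int\psi_\tau\to\int\psi_{\tau_0}>0$ and then
$$D(\tau):=\int(1+|z|)\left|\frac{\psi_\tau(z)}{\int\psi_\tau}-\phi(z)\right|dz\to0\qquad\text{as }\tau\to\tau_0.$$
By (8), (9), and $\xi_n=O_P(1)$, we have $\sup_{\sigma\in T_n}|\tau_n(\sigma)-\tau_0|=o_P(1)$. Hence $\sup_{\sigma\in T_n}D(\tau_n(\sigma))=o_P(1)$.

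For every $\sigma\in S$, the density $q_n(\cdot|\sigma)$ vanishes outside $|z|\le\sqrt n(B\sqrt d+|\hat\beta|)$. Hence $\sup_{\sigma\in S}D(\tau_n(\sigma))=O_P(\sqrt n)$. Since $q_n=\int q_n(\cdot|\sigma)\,d\Pi_n$, it follows from (7) that
$$\int(1+|z|)\,|q_n-\phi|\,dz\le\int D(\tau_n(\sigma))\,d\Pi_n\le o_P(1)+O_P(\sqrt n)\,\Pi_n(\sigma\notin T_n)=o_P(1).$$
This proves (4).

Finally, (4) gives $m_n:=\sqrt n(\tilde\beta-\hat\beta)=\int z\,(q_n-\phi)\,dz=o_P(1)$. The posterior density of $\sqrt n(\beta-\tilde\beta)$ is $q_n(\cdot+m_n)$, and
$$\int|q_n(z+m_n)-\phi(z)|\,dz\le\int|q_n-\phi|\,dz+|m_n|\int|\nabla\phi|\,dz=o_P(1).\qquad\square$$

**Lemma 1.** *Let $\alpha>d/2$ and $\gamma=d/(2\alpha)$. Let $g\in C^\infty(0,\infty)$, let $W$ be a real function of $(Y,X)$ with $\|W\|<\infty$, and put*
$$f_\sigma=W\,[g(\sigma(X))-g(\sigma_0(X))].$$
*For any $n\ge1$, $M\ge1$, and $\eta\in(0,1]$, there is a random variable $Z\ge0$ with $EZ\le C(M/\eta)^\gamma$ such that, almost surely,*
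$$|\mathbb G_nf_\sigma|\le(\eta+\|f_\sigma\|)\,Z\qquad\text{for all }\sigma\in S_{M,\alpha}.$$
*The constant $C$ does not depend on $(n,M,\eta)$.*

**Proof.** Let $V$ be a finite dimensional linear space of square integrable functions of $(Y,X)$. Choose a basis $(e_j)$ consisting of orthonormal functions and, possibly, functions of norm zero. For the latter, $\mathbb G_ne_j=0$ almost surely. Put $R(V)=\big(\sum_j(\mathbb G_ne_j)^2\big)^{1/2}$. The Cauchy–Schwarz inequality and $E(\mathbb G_ne_j)^2\le1$ give
$$ER(V)\le\sqrt{\dim V}\qquad\text{and, almost surely,}\qquad|\mathbb G_nv|\le R(V)\|v\|\ \text{ for all }v\in V.\tag{10}$$

Let $t=(\eta/M)^{1/\alpha}$, so that $t\le M^{-1/\alpha}\le1$. Take nested partitions of $\mathbb R^d$ into cubes of diameter $t2^{-k}$, $k=0,1,\dots$. Let $V_k$ be spanned by $Wg(\sigma_0(X))$ and the functions $Wr(X)1\{X\in I\}$, where $I$ is a cube of the $k$th partition that meets $\mathcal X$ and $r$ is a polynomial of degree at most $\underline\alpha$. Then $V_k\subset V_{k+1}$ and, because $\mathcal X$ is bounded,
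$$\dim V_k\le C(2^k/t)^d=C\,2^{kd}(M/\eta)^{2\gamma}.$$

Given $\sigma\in S_{M,\alpha}$, apply Lemma 2 at one point of $\mathcal X$ in each such cube. This produces $v_k\in V_k$ with
$$|f_\sigma-v_k|\le CM(t2^{-k})^\alpha|W|=C\eta\,2^{-k\alpha}|W|\qquad\text{everywhere}.$$
Consequently, $\|v_0\|\le\|f_\sigma\|+C\eta$ and $\|v_k-v_{k-1}\|\le C\eta2^{-k\alpha}$. Also, $\mathbb G_nv_k\to\mathbb G_nf_\sigma$ as $k\to\infty$ for every sample. By (10), outside a null set that does not depend on $\sigma$,
$$|\mathbb G_nf_\sigma|\le|\mathbb G_nv_0|+\sum_{k\ge1}|\mathbb G_n(v_k-v_{k-1})|\le(\eta+\|f_\sigma\|)\,Z,\qquad Z=C\sum_{k\ge0}2^{-k\alpha}R(V_k).$$
Finally, $EZ\le C(M/\eta)^\gamma\sum_{k\ge0}2^{-k(\alpha-d/2)}$, and the series converges because $\alpha>d/2$. $\square$

**Lemma 2.** *Let $\alpha>0$ and $g\in C^\infty(0,\infty)$. For any $M\ge1$, $\sigma\in S_{M,\alpha}$, and $x\in\mathcal X$, there is a polynomial $r$ of degree at most $\underline\alpha$ such that*
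$$|g(\sigma(y))-r(y)|\le CM|y-x|^\alpha\qquad\text{for all }y\in\mathcal X\text{ with }|y-x|\le M^{-1/\alpha}.$$
*The constant $C$ does not depend on $(M,\sigma,x)$.*

**Proof.** Only the values of $g$ on $[\underline\sigma,\overline\sigma]$ matter, so we may take $g$ to be smooth with compact support on $\mathbb R$. Let $h=M^{-1/\alpha}\le1$. Taylor's formula on the convex set $\mathcal X$ gives a polynomial $P$ of degree at most $\underline\alpha$ with
$$|\sigma(x+hw)-P(w)|\le CM|hw|^\alpha=C|w|^\alpha\qquad\text{whenever }x+hw\in\mathcal X.\tag{11}$$

By convexity and $h\le1$, inequality (11) applies to $w=y-x$ for every $y\in\mathcal X$. Since $\sigma\le\overline\sigma$ and $\mathcal X$ is bounded, the polynomial $y\mapsto P(y-x)$ is bounded by $C$ on $\mathcal X$. As $\mathcal X$ has interior points, the supremum over $\mathcal X$ is a norm on the finite dimensional space of polynomials of degree at most $\underline\alpha$. So the coefficients of $y\mapsto P(y-x)$ are bounded by $C$. Because $|x|\le C$, the same holds for the coefficients of $P$.

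The derivatives of $g\circ P$ of order $\underline\alpha+1$ are therefore bounded by $C$ on the unit ball. Its Taylor polynomial $Q$ of degree $\underline\alpha$ at zero thus satisfies
$$|g(P(w))-Q(w)|\le C|w|^{\underline\alpha+1}\le C|w|^\alpha,\qquad|w|\le1.$$
Since $g$ is Lipschitz, this and (11) give $|g(\sigma(x+hw))-Q(w)|\le C|w|^\alpha$ whenever $|w|\le1$ and $x+hw\in\mathcal X$. Take $r(y)=Q((y-x)/h)$. $\square$
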